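# Singularity Degree Bounds for SDP Relaxations of Robust SOS-convex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how degenerate the semidefinite programming (SDP) relaxation of a robust SOS-convex polynomial program under bounded intersection ellipsoidal uncertainty can be. We first prove a normal form: in suitable affine coordinates, every nonnegative SOS-convex polynomial generates the same face of the sum-of-squares cone as a sum of even powers of the variables. Hence a pointwise inequality between two such polynomials has a sum-of-squares proof, up to a constant factor depending on the polynomials. Moreover, in degree at most $2d$, the Gram system of such a polynomial has singularity degree at most a number $\kappa_d$ depending only on $d$. The best values begin with $\kappa_1=1$, $\kappa_2=2$, $\kappa_3=4$.

For the relaxation, with data of degree at most $2d$ and linear matrix inequalities of total order $m$, the certificates of any level strictly below its optimal value have singularity degree at most $\kappa_d+(d+1)m$. No constraint qualification is needed. If the robust program has a solution and satisfies the KKT qualification condition, the optimal set of the relaxation has singularity degree at most $\kappa_d+m+1$. In both cases we obtain Hölder error bounds on bounded sets, with exponents independent of the number of decision variables.

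*Keywords:* Robust optimization, SOS-convex polynomial, SDP relaxation, facial reduction, singularity degree, error bound.

*Mathematics Subject Classification:* 90C22, 90C25, 90C31, 14P10.

## 1. Introduction

This paper concerns convex polynomial programs whose constraints must hold for every parameter in a bounded intersection of ellipsoids. When the data are SOS-convex [1, 7], a lower bound on the optimal value is certified by multipliers satisfying linear matrix inequalities (LMIs), together with a Gram matrix that writes the shifted Lagrangian as a sum of squares. Maximizing the bound is a semidefinite program (SDP).

Jeyakumar, Li and Vicente-Pérez [8] proved that this relaxation is exact for polytopic and restricted ellipsoidal uncertainty under the Slater condition. Chuong and Jeyakumar [5] treated intersection ellipsoidal uncertainty without that condition. They obtained equal optimal values under well-posedness, and attainment under a KKT qualification condition. These results do not say how far an approximate solution of the SDP is from a true certificate. That distance is controlled by the *singularity degree* of Sturm [16], the least number of facial reduction steps [3, 6] needed to make the system strictly feasible. The general bound on this number is the order of the matrices, which grows like $n^d$ for polynomials of degree $2d$ in $n$ variables. Already for positive quartic sums of squares, the singularity degree can be at least $n$ (Example 2.10).

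Our purpose is to show that SOS-convexity removes the dependence on $n$. The main tool is a normal form. If $h$ is SOS-convex, $h(0)=0$ and $\nabla h(0)=0$, then in suitable linear coordinates there is a polynomial
$$g=\sum_{i=1}^{\nu}\big(x_i^{2a_i}+x_i^{2b_i}\big)$$
such that $Cg-h$ and $Ch-g$ are both sums of squares for some $C>0$. We prove this by separation, followed by a convexity argument on a space of linear substitutions. The normal form identifies all the squares that can occur in a certificate, and it gives the singularity degree of its Gram system exactly.

We then treat the coupled sum-of-squares and LMI constraints of [5]. We bound their singularity degree at every level below the optimal value of the relaxation, and at the optimal level under the KKT qualification condition. The bounds involve only the degree and the order of the LMIs.

The closest earlier results are as follows. Helton and Nie [7, Lemma 8] showed that $h$ is a sum of squares, and Lasserre [10] derived a Jensen inequality for SOS-convex polynomials. Cartis and Zhu [4, Theorem 3.1] found a positive definite Gram matrix, on the nonconstant monomials, for the first-order Taylor remainder of $\|x\|^{2d}$ at a nonzero point. This is an instance of the case $a_i=1$, $b_i=d$ of the normal form. Filtrations of a convex function by order of vanishing and by degree along lines appear in [14] and [11], and a pointwise quadratic lower bound appears in [15]. Monomial elimination [9] is a form of facial reduction [17], generally an incomplete one, and its combinatorics is that of Reznick's mediated sets [12]. To our knowledge, neither the general normal form nor singularity degree bounds independent of $n$ have been given for this class.

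Section 2 proves the normal form and determines the singularity degree of a single certificate. Section 3 treats the relaxation below its optimal value, and Section 4 treats its optimal set. Section 5 lists some open questions.

## 2. Normal forms of SOS-convex certificates

We start with notation. Let $\mathbb{R}[x]_d$ be the space of polynomials of degree at most $d$ in $x\in\mathbb{R}^n$, and let $\Sigma$ be the cone of sums of squares. We write $p\le_\Sigma p'$ if $p'-p\in\Sigma$. For $\sigma,\sigma'\in\Sigma$, we write $\sigma\lesssim\sigma'$ if $\sigma\le_\Sigma C\sigma'$ for some $C>0$. We write $\sigma\approx\sigma'$ if also $\sigma'\lesssim\sigma$, which means that the two generate the same face of $\Sigma$. The set
$$U(\sigma):=\{p\mid p^2\lesssim\sigma\}$$
is a finite-dimensional linear space. For a space $U$ of polynomials, $U\cdot U$ denotes the span of the products of two elements of $U$.

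A polynomial $f$ is *SOS-convex* if $f(x)-f(y)-\nabla f(y)^\top(x-y)$ is a sum of squares in $(x,y)$. This property is preserved by nonnegative combinations, affine substitutions and limits in bounded degree. It holds for convex separable polynomials. We use three standard facts.

- A nonnegative univariate polynomial is a sum of squares.
- A convex polynomial that is bounded below attains its minimum [2]. If it is SOS-convex, then $f-\min f\in\Sigma$.
- A finite convex function that is constant on a line is constant on every parallel line [13, Corollary 8.6.1].

Averaging the defining inequality at $y=\sum_i\theta_iy_i$ gives Jensen's inequality
$$f\Big(\sum_i\theta_iy_i(x)\Big)\le_\Sigma\sum_i\theta_if(y_i(x))\tag{1}$$
for SOS-convex $f$, polynomial maps $y_i$ and convex weights $\theta_i$. In particular, for linear forms $\ell_i$,
$$\Big(\sum_i\ell_i\Big)^{2k}\lesssim\sum_i\ell_i^{2k}.\tag{2}$$
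Since the $k$th powers of linear forms span the forms of degree $k$, it follows that
$$x_i^{2k}\lesssim\sigma\ \ (i\in J)\quad\Longrightarrow\quad U(\sigma)\text{ contains all forms of degree }k\text{ in }(x_i)_{i\in J}.\tag{3}$$

**Adapted coordinates.** Let $h$ be SOS-convex of degree at most $2d$, with $h(0)=0$ and $\nabla h(0)=0$. Then $h\in\Sigma$ and
$$0\le h(s(v+w))\le\tfrac12h(2sv)+\tfrac12h(2sw).\tag{4}$$
Hence $N:=\{v\mid h(sv)=0\ \forall s\}$ is a subspace, and $h$ is constant along $N$. Choose a complement $E$ of $N$, of dimension $\nu$.

For $0\ne v\in E$, the nonnegative polynomial $s\mapsto h(sv)$ has order $2a(v)$ at $0$ and degree $2b(v)$, where $1\le a(v)\le b(v)\le d$. By (4), the sets $\{a\ge k\}\cup\{0\}$ and $\{b\le k\}\cup\{0\}$ form two flags of subspaces of $E$. Any two flags have a common adapted basis. So there is a basis $e_1,\dots,e_\nu$ of $E$ such that, with $a_i:=a(e_i)$ and $b_i:=b(e_i)$,
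$$a(v)=\min_{v_i\ne0}a_i,\qquad b(v)=\max_{v_i\ne0}b_i\qquad\text{for }0\neq v=\sum_{i=1}^\nu v_ie_i.\tag{5}$$
We complete it by a basis of $N$ and call the resulting coordinates *adapted* to $h$.

The homogeneous case of the normal form follows from one substitution.

**Lemma 2.1. (Positive definite forms)** *If $\varphi$ is an SOS-convex form of degree $2k$ that is positive off the origin, then $x_i^{2k}\lesssim\varphi$ for every $i$.*

**Proof.** For $v\ne0$, put $\ell_v(x):=\nabla\varphi(v)^\top x/(2k\varphi(v))$ and $y:=\ell_v(x)v$. Euler's identity gives $\ell_v(v)=1$ and $\nabla\varphi(y)^\top(x-y)=0$. Hence $\varphi-\varphi(v)\ell_v^{2k}\in\Sigma$. The forms $\ell_v$ have no common nontrivial zero, so they span all linear forms. Now apply (2). $\square$

**Theorem 2.2. (Separable normal form)** *Let $h$ be SOS-convex with $h(0)=0$ and $\nabla h(0)=0$. In adapted coordinates,*
$$h\approx g:=\sum_{i=1}^{\nu}\big(x_i^{2a_i}+x_i^{2b_i}\big).\tag{6}$$

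**Proof.** Both sides depend only on $x_1,\dots,x_\nu$, so we may assume $\nu=n\ge1$.

[**The upper bound**] Call an $n\times n$ matrix $P$ *admissible* if $P_{ij}=0$ unless $a_j\le a_i$ and $b_i\le b_j$. These matrices form a linear space $\mathcal P$ containing the diagonal matrices. For $P\in\mathcal P$, (1) gives
$$h(Px)\le_\Sigma n^{-2}\sum_{i,j}h(n^2P_{ij}x_je_i).$$
Each summand is a polynomial in $x_j$ whose terms have degrees between $2a_j$ and $2b_j$. It is therefore bounded by a multiple of $x_j^{2a_j}+x_j^{2b_j}$, pointwise and hence in the order $\le_\Sigma$. Thus
$$h(Px)\lesssim g\qquad(P\in\mathcal P).\tag{7}$$
In particular, $h\lesssim g$.

[**A homogeneous separating functional**] Let $U:=U(g)$, and let $\Sigma_U$ be the cone of sums of squares of elements of $U$. This cone spans $U\cdot U$ and contains every $\sigma\in\Sigma$ with $\sigma\lesssim g$.

Suppose that $g\lesssim h$ fails. Then $h$ is not an interior point of $\Sigma_U$ in $U\cdot U$. So there is a nonzero linear functional $L$ on $U\cdot U$ that is nonnegative on $\Sigma_U$ and has $L(h)=0$. Nonnegativity gives the Cauchy–Schwarz inequality $L(pp')^2\le L(p^2)L(p'^2)$ on $U$, and also
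$$\sigma\lesssim\sigma'\lesssim g,\quad L(\sigma')=0\quad\Longrightarrow\quad L(\sigma)=0.\tag{8}$$

Since $g(\tau x)\lesssim g$ for every real $\tau$, the space $U$ is invariant under dilations. Hence $U$ and $U\cdot U$ are graded by degree. For $\tau\in[0,1]$, (1) gives $h(\tau x)\le_\Sigma\tau h$, so $L(h(\tau x))=0$. Thus $L$ annihilates every homogeneous component of $h$.

Let $D$ be the largest degree in which $L$ is nonzero, and replace $L$ by
$$p\mapsto\lim_{\tau\to\infty}\tau^{-D}L(p(\tau x)).$$
The new functional has all the properties above and vanishes in every degree other than $D$. By Cauchy–Schwarz, it is positive on the square of some homogeneous element of $U$. So $D=2k$ with $k\geq1$, and
$$L(pp')=0\quad\text{if }p,p'\in U\text{ and }p\text{ is homogeneous of degree}\ne k.\tag{9}$$

Define
$$S_-:=\{i\mid a_i<k=b_i\},\quad S_0:=\{i\mid a_i=k=b_i\},\quad S_+:=\{i\mid a_i=k<b_i\},$$
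and let $S$ be their union. By (2), $\ell^{2k}\lesssim g$ for every linear form $\ell$ in $(x_i)_{i\in S}$. Those $\ell$ with $L(\ell^{2k})=0$ form a linear space $Z$, by (2) and (8). We will show that
$$x_i\in Z\qquad(i\in S).\tag{10}$$
This gives $L(g)=0$, and then $L=0$ by (8), a contradiction.

[**A convex function of the substitution**] Let $\varphi$ be the component of $h$ of degree $2k$. It need not be convex. By (7), we can define
$$\Psi(P):=L(h(Px))=L(\varphi(Px)),\qquad P\in\mathcal P.$$
This is a nonnegative form of degree $2k$ in $P$, and it is convex by (1). Its zero set $\mathcal N$ is therefore a linear subspace, and $\Psi$ is invariant under translation by $\mathcal N$.

The identity lies in $\mathcal N$. So does $x\mapsto x_ie_i$ for $i\notin S$, because $h(x_ie_i)\lesssim x_i^{2a_i}+x_i^{2b_i}$ and $L$ annihilates the right side. Hence the coordinate projection $\Pi$ onto the coordinates in $S$ lies in $\mathcal N$.

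[**Removing the indices in $S_0$**] Let $E_0:=\operatorname{span}\{e_i\mid i\in S_0\}$. For $0\ne v\in E_0$, (5) gives $h(sv)=\varphi(v)s^{2k}$ with $\varphi(v)>0$. Put $\ell_v(x):=\nabla\varphi(v)^\top\Pi x$. The map $P:x\mapsto\ell_v(x)v$ is admissible, and so
$$0=\frac{d}{d\tau}\Psi(P+\tau\Pi)\Big|_{\tau=0}=L\big(\nabla\varphi(\ell_v(x)v)^\top\Pi x\big)=L(\ell_v^{2k}).$$
Thus $\ell_v\in Z$, while $\ell_v(v)=2k\varphi(v)\neq0$. It follows that every linear form on $E_0$ is the restriction of an element of $Z$.

Write $x_\pm:=(x_i)_{i\in S_\pm}$. For $i\in S_0$, choose $\zeta_i\in Z$ such that $\zeta_i-x_i$ depends only on $(x_-,x_+)$. The map $x\mapsto\zeta_i(x)e_i$ is admissible. It lies in $\mathcal N$, since $h(\zeta_ie_i)=\varphi(e_i)\zeta_i^{2k}$. Therefore
$$Qx:=\Pi x-\sum_{i\in S_0}\zeta_i(x)e_i$$
defines an element of $\mathcal N$ that depends only on $(x_-,x_+)$. Split it as $Q=Q_-+Q_+$, where $Q_\pm$ retains the columns indexed by $S_\pm$. Both parts are admissible, and
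$$Q_\pm x\in\sum_{i\in S_\pm}x_ie_i+E_0.\tag{11}$$

[**Separating $S_-$ from $S_+$**] We claim that $\Psi(Q_-)=0$. This is clear if $S_-$ is empty. Otherwise $k\ge2$, and translation invariance gives
$$\Psi(sQ_-+\tau Q_+)=(s-\tau)^{2k}\Psi(Q_-).$$
The coefficient of $s^{k-1}\tau^{k+1}$ on the left is the value of $L$ at a polynomial that is homogeneous of degree $k-1$ in $x_-$ and of degree $k+1$ in $x_+$. We have $a_i\le k-1\le b_i$ on $S_-$, and $a_i\le k+1\le b_i$ on $S_+$. By (3), this polynomial is a sum of products of elements of $U$ of degrees $k-1$ and $k+1$. So the coefficient vanishes by (9), which proves the claim. Hence $Q_-,Q_+\in\mathcal N$.

[**Applying the homogeneous case**] By (5) and (11),
$$\varphi(Q_-x)=\lim_{\tau\to\infty}\tau^{-2k}h(\tau Q_-x),\qquad\varphi(Q_+x)=\lim_{\tau\to0}\tau^{-2k}h(\tau Q_+x),$$
and these forms are positive definite in $x_-$ and in $x_+$, respectively. As limits, they are SOS-convex. Lemma 2.1 and (1) give
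$$x_i^{2k}\lesssim\varphi(Q_\pm x)\lesssim\sum_{j\in S_\pm}x_j^{2k}\lesssim g\qquad(i\in S_\pm).$$
Since $\Psi(Q_\pm)=0$, (8) yields $x_i\in Z$ for $i\in S_-\cup S_+$. The choice of $\zeta_i$ then gives $x_i\in Z$ for $i\in S_0$. This proves (10). $\square$

We call $g$ the *normal form* of $h$. If $\sigma$ is a nonnegative SOS-convex polynomial, we move a minimizer to the origin and apply the theorem to $\sigma-\min\sigma$. This gives $\sigma\approx\min\sigma+g$.

**Corollary 2.3. (Comparison principle)** *Let $\sigma'$ and $\sigma$ be SOS-convex polynomials with $0\le\sigma'\le\sigma$ on $\mathbb{R}^n$. Then $C\sigma-\sigma'$ is a sum of squares for some $C>0$.*

**Proof.** Take coordinates in which $\sigma\approx\min\sigma+g$. The univariate polynomial $\sigma'(nx_ie_i)$ is bounded pointwise by a multiple of $\min\sigma+g(x_ie_i)$. So (1) gives
$$\sigma'\le_\Sigma\frac1n\sum_i\sigma'(nx_ie_i)\lesssim\min\sigma+g\lesssim\sigma.\qquad\square$$

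**Singularity degree.** Let $\mathcal K$ be a product of positive semidefinite cones, and let $\mathcal A$ be an affine space that meets $\mathcal K$. A *reduction step* replaces a face $\mathcal F\supseteq\mathcal A\cap\mathcal K$ by $\mathcal F\cap Y^\perp$, where the linear functional $Y$ vanishes on $\mathcal A$ and is nonnegative on $\mathcal F$. The *singularity degree* is the least number of steps leading from $\mathcal K$ to a face whose relative interior meets $\mathcal A$. If $\mathcal A$ meets a face $\mathcal F$ but misses $\operatorname{ri}\mathcal F$, then some such $Y$ is not identically zero on $\mathcal F$ [13, Theorem 11.2].

Sturm's theorem [16] (see also [6]) states the following. If the singularity degree is at most $\delta$, then for each bounded set there is a constant $C$ such that, for $X$ in that set and $0\le\epsilon\le1$,
$$\operatorname{dist}(X,\mathcal A)\le\epsilon,\ \ \operatorname{dist}(X,\mathcal K)\le\epsilon\quad\Longrightarrow\quad\operatorname{dist}(X,\mathcal A\cap\mathcal K)\le C\epsilon^{2^{-\delta}}.\tag{12}$$

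**Gram systems.** Fix $d\ge1$, and let $z$ be the vector of monomials of degree at most $d$. For $\sigma\in\Sigma$ of degree at most $2d$, let $\operatorname{sd}_d(\sigma)$ be the singularity degree of
$$z^\top Gz=\sigma,\qquad G\succeq0.$$
We identify polynomials with their coefficient vectors. The faces of the cone are then the sets $\Gamma(U):=\{G\succeq0\mid\operatorname{range}G\subseteq U\}$, for subspaces $U\subseteq\mathbb{R}[x]_d$. Every solution lies in $\Gamma(U(\sigma))$. Some solution lies in its relative interior, since $\sigma-c\sum_ip_i^2\in\Sigma$ for a basis $(p_i)$ of $U(\sigma)$ and small $c>0$.

For a linear functional $L$ on $\mathbb{R}[x]_{2d}$, put $M_L(G):=L(z^\top Gz)$. The reduction steps from $\Gamma(U)$ are given by those $M_L$ with $L(\sigma)=0$ and $L(p^2)\ge0$ on $U$. Such a step replaces $U$ by $\{p\in U\mid L(p^2)=0\}$. This description is invariant under affine changes of coordinates. It also shows that
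$$\sigma\approx\sigma'\quad\Longrightarrow\quad\operatorname{sd}_d(\sigma)=\operatorname{sd}_d(\sigma'),\tag{13}$$
because a functional that is nonnegative on squares from $U\supseteq U(\sigma)=U(\sigma')$ annihilates $\sigma$ exactly when it annihilates $\sigma'$.

**Monomial elimination.** Let $B_0:=\{\alpha\in\mathbb Z_+^n\mid|\alpha|\le d\}$, where $|\alpha|:=\sum_i\alpha_i$. For $V\subseteq B\subseteq B_0$, put
$$\sigma_V:=\sum_{\alpha\in V}x^{2\alpha},\qquad\langle B\rangle:=\operatorname{span}\{x^\alpha\mid\alpha\in B\}.$$
Draw an arrow $\alpha\to\beta$ whenever $\alpha$, $\beta$ and $2\alpha-\beta$ belong to $B$. Let $B'$ consist of $V$ and all points of $B$ from which a path leads to $V$. The sequence $B_{k+1}:=B_k'$ decreases to a set $A(V)$. Let $\rho(V)$ be the first $k$ with $B_k=A(V)$.

**Lemma 2.4. (One round of elimination)** *Let $V\subseteq B\subseteq B_0$.*

(i) *There is a functional $L$, vanishing on all monomials except the $x^{2\alpha}$ with $\alpha\in B\setminus B'$, such that $p\mapsto L(p^2)$ is positive semidefinite on $\langle B\rangle$ with kernel $\langle B'\rangle$.*

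(ii) *If a functional $L$ satisfies $L(p^2)\ge0$ on $\langle B\rangle$ and $L(\sigma_V)=0$, then $L(p^2)=0$ on $\langle B'\rangle$.*

**Proof.** (i) Put $D:=B\setminus B'$ and $L(x^{2\alpha}):=t^{\|\alpha\|^2}$ for $\alpha\in D$. If $\beta,\gamma\in B$ and $\beta+\gamma=2\alpha$ with $\alpha\in D$, then $\alpha\to\beta$ and $\alpha\to\gamma$, so $\beta,\gamma\in D$. Thus the matrix $(L(x^{\beta+\gamma}))_{\beta,\gamma\in B}$ vanishes outside $D\times D$. After scaling that block to have unit diagonal, its off-diagonal entries are $0$ or $t^{-\|\beta-\gamma\|^2/4}$. So the block is positive definite for large $t$.

(ii) We have $L(x^{2\beta})=0$ for $\beta\in V$. If $\alpha\to\beta$, then $L(x^{2\alpha})^2\le L(x^{2\beta})L(x^{2(2\alpha-\beta)})$. Induction along paths gives $L(x^{2\alpha})=0$ on $B'$, and Cauchy–Schwarz completes the proof. $\square$

Call $V$ *axial* if it has the form $\{a_ie_i,\,b_ie_i\mid i\le\nu\}$ with $1\le a_i\le b_i\le d$, possibly with $0$ adjoined. Define
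$$\kappa_d:=\sup\{\rho(V)\mid n\ge1,\ V\text{ axial}\}.$$

**Theorem 2.5. (Singularity degree of a certificate)** *Let $\sigma$ be a nonnegative SOS-convex polynomial of degree at most $2d$. In suitable affine coordinates, $\sigma\approx\sigma_V$ for an axial set $V$, and*
$$U(\sigma)=\langle A(V)\rangle,\qquad\operatorname{sd}_d(\sigma)=\rho(V).$$
*The largest value of $\operatorname{sd}_d(\sigma)$ over all such $\sigma$, in any number of variables, is $\kappa_d$. Moreover,*
$$d\le\kappa_d\le\binom{2d}{d},\qquad\kappa_1=1,\quad\kappa_2=2,\quad\kappa_3=4.$$

**Proof.** [**The exact formula**] Theorem 2.2 provides $V$, and by (13) we may take $\sigma=\sigma_V$. Put $A:=A(V)$. Lemma 2.4(i) gives $\rho(V)$ reduction steps ending at $\Gamma(\langle A\rangle)$. Hence $U(\sigma)\subseteq\langle A\rangle$.

Since $A'=A$, Lemma 2.4(ii) shows that no nonzero functional on $\langle A\rangle\cdot\langle A\rangle$ is nonnegative on squares from $\langle A\rangle$ and zero at $\sigma$. So $\sigma$ is interior to the cone generated by these squares, and $U(\sigma)=\langle A\rangle$.

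By Lemma 2.4(ii) and induction, the face reached after any $k$ steps contains $\Gamma(\langle B_k\rangle)$. Therefore $\operatorname{sd}_d(\sigma)=\rho(V)$. Every axial $V$ occurs, because $\sigma_V$ is convex and separable.

[**Independence of $n$**] If $\alpha\to\beta$, the supports of $\beta$ and $2\alpha-\beta$ lie in that of $\alpha$. Thus, for each index set $J$, the elimination of points supported in $J$ does not depend on the other points. If $|J|\le d$, there are at most $\binom{2d}{d}$ such points, and each round removes one of them until none is ever removed again. Every $\alpha\in B_0$ is supported in such a set $J$. Hence $\rho(V)\le\binom{2d}{d}$.

[**Small degrees**] We first show that all points on the axes, and all points with $|\alpha|=d$, are settled after $d$ rounds.

An axis that misses $V$ disappears in one round. On any other axis, $B_k$ is an interval, and a round removes exactly its endpoints outside $V$. This takes at most $d$ rounds. It takes exactly $d$ for $V=\{de_1\}$, so $\kappa_d\ge d$.

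Arrows from the layer $|\alpha|=d$ stay in that layer. Put $J:=\{i\mid de_i\in V\}$ and $|\alpha|_J:=\sum_{i\in J}\alpha_i$. Suppose that all surviving points of the layer have $|\alpha|_J\ge k$, where $k<d$. Then arrows from points with $|\alpha|_J=k$ lead only to such points, and none of these lies in $V$. So they are removed in the next round. After $d$ rounds only points supported in $J$ remain, and these belong to $A(V)$ by (3).

For $d\le2$ there are no other points, so $\kappa_1=1$ and $\kappa_2=2$. For $d=3$, the other points are $e_i+e_j$ with $i\neq j$. In these two coordinates, the pairs of distinct points with midpoint $(1,1)$ are
$$\{(2,0),(0,2)\},\qquad\{(1,0),(1,2)\},\qquad\{(0,1),(2,1)\}.$$
All six points are settled after three rounds. If one of the pairs survives them, then $(1,1)$ is never removed. Otherwise it is removed by the fourth round. Hence $\kappa_3\le4$.

For $V=\{(1,0),(2,0),(0,3)\}$, the first pair lies in $B_2$, but no pair lies in $B_3$. So $(1,1)\in B_3\setminus B_4$, and $\kappa_3=4$. $\square$

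**Corollary 2.6. (Quartic certificates)** *For a nonnegative SOS-convex quartic in any number of variables, the Gram system with $d=2$ satisfies the error bound (12) with exponent $1/4$.*

**Proof.** Apply (12) with $\delta=\kappa_2=2$. $\square$

**Example 2.7. (The exponent $1/4$ is sharp)** Let $\sigma=x_1^2+x_1^4+x_2^4$. For $0<\eta\le\frac12$, put $u:=\eta^2+\eta x_1+x_1^2/2$. Then
$$\sigma+3\eta^4=(x_2^2-u)^2+(\eta x_2+x_1x_2)^2+(\eta x_2)^2+\big(x_1^2+x_1^4+3\eta^4-u^2\big).$$
The last bracket is a nonnegative polynomial in $x_1$, since $u^2\le3(\eta^4+\eta^2x_1^2+x_1^4/4)$. We obtain bounded positive semidefinite matrices with residual $3\eta^4$ and with $(x_2,x_1x_2)$ entry equal to $\eta$. In every exact solution this entry is zero, because $(0,1)\notin A(V)$.

**Example 2.8. (Convexity does not suffice)** Let $g=x_1^2+x_1^4+x_2^6$ and $h=g+x_1^2x_2^2$. The Hessian of $h$ has nonnegative diagonal, and its determinant is at least $24x_1^4+60x_2^4-16x_1^2x_2^2\ge0$. So $h$ is a convex sum of squares. The arithmetic-geometric mean inequality gives $h\le\frac43g$.

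The end of the proof of Theorem 2.5 shows that $x_1x_2\notin U(g)$. This is Motzkin's classical obstruction (see [12]). Hence $Cg-h\notin\Sigma$ for every $C$, and Corollary 2.3 fails if $\sigma'$ is only a convex sum of squares.

**Remark 2.9.** The change of coordinates in Theorem 2.5 is needed. For $\sigma=(x_1+x_2)^4+(x_1-x_2)^2$, the space $U(\sigma)$ is spanned by $(x_1+x_2)^2$ and $x_1-x_2$. It contains no monomial in the original variables.

**Example 2.10. (Growth with $n$ for general sums of squares)** We use a chain of squarings, as in the classical examples of ill-conditioned SDPs [15, 16]. For $n\ge2$, let
$$\sigma=1+\sum_{k=1}^{n-1}(x_k-x_{k+1}^2)^2.$$
For $0<\eta\le1$, put $\epsilon_k:=\eta^{2^{n-k}}$ and $\sigma_\eta:=\sigma+\epsilon_0x_1^4$. We have
$$2\epsilon_kx_k^2\le_\Sigma1+\epsilon_{k-1}x_k^4,\qquad\epsilon_kx_{k+1}^4\le_\Sigma2(x_k-x_{k+1}^2)^2+2\epsilon_kx_k^2.$$
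By induction, $\sigma_\eta-c\eta x_n^2\in\Sigma$ for some $c>0$ independent of $\eta$.

On the other hand, $x_n\notin U(\sigma)$, since $\sigma=1$ on a curve along which $x_n$ is unbounded. So $\sigma_\eta$ has bounded positive semidefinite Gram matrices at distance at least $c'\eta$ from $\Gamma(U(\sigma))$, with $c'>0$. Their residual for $\sigma$ is $\eta^{2^n}$, and (12) forces $\operatorname{sd}_2(\sigma)\ge n$.

## 3. Singularity degree of SDP relaxations

We now let the multipliers vary together with the Gram matrix.

**Model problem.** As in [5], consider
$$\inf_{x\in\mathbb{R}^n}\Big\{f(x)\ \Big|\ g_j(x,t_j):=p_j^0(x)+\sum_{i=1}^{s_j}t_j^ip_j^i(x)\le0,\ \ \forall t_j\in T_j,\ j=1,\dots,q\Big\}.\tag{P}$$
All polynomials have degree at most $2d$. The objective $f$ and each $g_j(\cdot,t_j)$ with $t_j\in T_j$ are SOS-convex. The uncertainty sets
$$T_j:=\{t\in\mathbb{R}^{s_j}\mid\|W_j^lt\|^2+(u_j^l)^\top t+c_j^l\le0,\ l=1,\dots,q_j\},$$
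with $W_j^l\in\mathbb{R}^{s_j\times s_j}$, are nonempty and bounded.

**SDP relaxation problem.** For multipliers $\mu_j=(\mu_j^0,\tilde\mu_j)\in\mathbb{R}\times\mathbb{R}^{s_j}$, put
$$p_\mu:=\sum_{j=1}^q\sum_{i=0}^{s_j}\mu_j^ip_j^i,\qquad F_\mu:=f+p_\mu.$$
Let $\Lambda(\mu)$ be the block diagonal matrix of order $m:=\sum_jq_j(s_j+1)$ with blocks
$$\begin{pmatrix}\mu_j^0I_{s_j}&W_j^l\tilde\mu_j\\(W_j^l\tilde\mu_j)^\top&-c_j^l\mu_j^0-(u_j^l)^\top\tilde\mu_j\end{pmatrix}.$$
The proof of [5, Theorem 2.3] shows that $\Lambda(\mu)\succeq0$ if and only if $\mu_j=\lambda_j(1,t_j)$ with $\lambda_j\ge0$ and $t_j\in T_j$ for all $j$. In that case, $p_\mu$ is SOS-convex and is nonpositive on the feasible set of (P). It also follows that the linear map $\Lambda$ is injective.

The relaxation (SDP) maximizes $r$ subject to
$$\Lambda(\mu)\succeq0,\qquad G\succeq0,\qquad z^\top Gz=F_\mu-r.\tag{$S_r$}$$
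For fixed $r$, let $\operatorname{sd}(S_r)$ be the singularity degree of this system, whose affine space is
$$\mathcal A_r:=\{(\Lambda(\mu),G)\mid z^\top Gz=F_\mu-r\}.$$
The faces to be considered have the form $\Phi\times\Gamma(U)$, where $\Phi$ is a face of the cone of positive semidefinite $m\times m$ matrices.

Write $\widehat p$ for $p$ with its terms of degree at most one deleted. If $p$ is SOS-convex, then $\widehat p\in\Sigma$. The next lemma shows that one normal form serves a whole face of multipliers.

**Lemma 3.1. (Reduction of the Gram block)** *Let $(S_r)$ be solvable, let $\Phi\times\Gamma(U)$ contain its solutions, and let $\Lambda(\mu^\circ)\in\operatorname{ri}\Phi$. Let $g$ be the normal form of $\widehat F_{\mu^\circ}$.*

(i) *We have $\widehat F_\mu\lesssim g$ if $\Lambda(\mu)\in\Phi$, and $\widehat F_\mu\approx g$ if $\Lambda(\mu)\in\operatorname{ri}\Phi$.*

(ii) *If $L$ vanishes on affine polynomials and on $U(g)\cdot U(g)$, then there is $Y\in\Phi^\perp$ such that $(Y,M_L)$ vanishes on $\mathcal A_r$.*

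(iii) *At most $\kappa_d$ steps lead from $\Phi\times\Gamma(U)$ to $\Phi\times\Gamma(U\cap U(1+g))$. If every element of $U$ vanishes at the origin, at most $\kappa_d$ steps lead to $\Phi\times\Gamma(U\cap U(g))$.*

**Proof.** (i) If $\Lambda(\mu)\in\Phi$, then $\Lambda(C\mu^\circ-\mu)\in\Phi$ for large $C$. Hence $\widehat p_\mu\lesssim\widehat p_{\mu^\circ}$. Since $\widehat f+\widehat p_{\mu^\circ}\approx g$, we get $\widehat f\lesssim g$ and $\widehat p_\mu\lesssim g$. If $\Lambda(\mu)\in\operatorname{ri}\Phi$, the roles of $\mu$ and $\mu^\circ$ can be exchanged.

(ii) By the proof of (i), $L(f-r)=0$, and $L(p_\mu)=0$ whenever $\Lambda(\mu)\in\Phi$. The latter extends to $\Lambda(\mu)\in\operatorname{span}\Phi$, because then $\Lambda(\mu^\circ+\epsilon\mu)\in\Phi$ for small $\epsilon$. So the linear functional $\mu\mapsto-L(p_\mu)$ equals $\langle Y,\Lambda(\mu)\rangle$ for some $Y\in\Phi^\perp$.

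(iii) Choose the axial set $V$ with $\sigma_V\approx1+g$. Lemma 2.4(i) gives at most $\kappa_d$ functionals that carry out its elimination. They vanish on $U(g)\cdot U(g)$, since $U(g)\subseteq\langle A(V)\rangle$. They vanish on affine polynomials, since $0\in V$. By (ii), they define reduction steps that keep $\Phi$ fixed and replace $U\cap\langle B_k\rangle$ by $U\cap\langle B_{k+1}\rangle$.

For the second assertion, take $\sigma_V\approx g$ and reset each functional to have $L(1)=0$. This does not change $L(p^2)$ for $p\in U$, and the same argument applies. $\square$

**Theorem 3.2. (Qualification-free bound)** *For every real $r<\sup(\mathrm{SDP})$,*
$$\operatorname{sd}(S_r)\le\kappa_d+(d+1)m.$$
*If, in addition, $F_\mu$ is bounded below for some $\mu$ with $\Lambda(\mu)\succ0$, then $\operatorname{sd}(S_r)\le\kappa_d$.*

**Proof.** Since $r<\sup(\mathrm{SDP})$, the system has a solution whose multiplier $\bar\mu$ satisfies $\inf F_{\bar\mu}>r$. Let $\Phi\times\Gamma(U)$ be the current face, so that $\Lambda(\bar\mu)\in\Phi$. We show that either $\Phi$ can be made strictly smaller in at most $d+1$ steps, or the reduction can be completed in at most $\kappa_d$ steps. The first alternative occurs at most $m$ times, which gives the bound.

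If the range of $\Lambda$ misses $\operatorname{ri}\Phi$, separation gives a step $(Y,0)$ that shrinks $\Phi$. Otherwise, choose $\mu^\circ$ and $g$ as in Lemma 3.1, use adapted coordinates, and put
$$H:=\{\mu\mid\partial_iF_\mu(0)=0\ \text{ for all }i>\nu\}.$$
If $\Lambda(\mu)\in\Phi$, then $\widehat F_\mu$ is convex and $\widehat F_\mu\lesssim g$, so it does not depend on $x_{\nu+1},\dots,x_n$. If also $F_\mu$ is bounded below, then $\mu\in H$. In particular, $\bar\mu\in H$.

[**Shrinking $\Phi$ when $\Lambda(H)$ misses $\operatorname{ri}\Phi$**] For $k=d,d-1,\dots,1$, let $L_k(p)$ be the sum over $i>\nu$ of the coefficients of $x_i^{2k}$ in $p$. Elements of $U(g)$ vanish on the corresponding axes, so Lemma 3.1(ii) applies to $L_k$.

If $p(x_ie_i)$ has degree at most $k$ for all $i>\nu$, then $L_k(p^2)$ is the sum of the squared coefficients of these $x_i^k$ in $p$. Thus $L_d,\dots,L_1$ give $d$ reduction steps. After them, every $p$ in the Gram subspace is constant on the $x_i$-axis for each $i>\nu$.

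By separation, there is $Y$ that vanishes on $\Lambda(H)$ and is nonnegative, but not identically zero, on $\Phi$. Since $H$ is nonempty, $\langle Y,\Lambda(\mu)\rangle$ is a linear combination of the affine functions defining $H$. Hence
$$\langle Y,\Lambda(\mu)\rangle=-L(F_\mu-r)\quad\text{for all }\mu,\qquad\text{where }L(p)=\sum_{i>\nu}c_i\,\partial_ip(0)$$
for suitable $c_i$. So $(Y,M_L)$ vanishes on $\mathcal A_r$, and $M_L$ vanishes on the current Gram face. This last step shrinks $\Phi$.

[**Finishing when $\Lambda(H)$ meets $\operatorname{ri}\Phi$**] Let $\ell$ be affine in $x_1,\dots,x_\nu$, and let $\eta>0$. For large $C$,
$$C+\eta g\pm\ell\in\Sigma,\tag{14}$$
because the left side is a sum of nonnegative univariate polynomials.

Take $\mu'\in H$ with $\Lambda(\mu')\in\operatorname{ri}\Phi$. By Lemma 3.1(i) and (14), $F_{\mu'}$ is bounded below. For small $\theta>0$, the multiplier $\mu:=(1-\theta)\bar\mu+\theta\mu'$ therefore satisfies
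$$\mu\in H,\qquad\Lambda(\mu)\in\operatorname{ri}\Phi,\qquad\inf F_\mu>r.$$
Put $\sigma:=F_\mu-r$. Lemma 3.1(i) and (14) give $\sigma\lesssim1+g$ and $g\lesssim1+\sigma$. Also $1\lesssim\sigma$, since $\sigma-\min\sigma\in\Sigma$ and $\min\sigma>0$. Hence $\sigma\approx1+g$.

By Lemma 3.1(iii), at most $\kappa_d$ steps lead to a face contained in $\Phi\times\Gamma(U(\sigma))$. The latter has a solution $(\Lambda(\mu),G)$ in its relative interior. So the two faces coincide, and the reduction is complete.

Under the additional hypothesis, this last case applies at the start. $\square$

If (P) is well-posed in the sense of [5] and has a solution, then $\sup(\mathrm{SDP})=\min(\mathrm P)$ by [5, Theorem 2.4]. Theorem 3.2 then covers the $\epsilon$-certificates of [5, Theorem 2.3] for every $\epsilon>0$.

The additional hypothesis holds if $f$ is coercive and each $T_j$ contains a point $t_j$ satisfying its defining inequalities strictly. Indeed, $f$ then grows at least linearly, and one can take $\mu_j=\lambda(1,t_j)$ with $\lambda>0$ small. In general, however, linear growth in $m$ cannot be avoided.

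**Example 3.3. (Dependence on the constraints)** Let $n=q+1$, $f=0$, $T_j=\{t\in\mathbb{R}\mid t^2\le1\}$ and $g_j(x,t_j)=x_j^{2d}+x_{j+1}$. Then $m=2q$. Take $r=-q$. The polynomial $F_\mu$ is bounded below only if all $\mu_j^0$ vanish, so every solution of $(S_r)$ has $\mu=0$.

For $0<\eta\le1$, let $\mu_j^0:=\eta^{(2d)^{j-1}}$, $\tilde\mu_j:=0$ and $y_j:=\mu_j^0x_{j+1}$. Then
$$F_\mu-r-\mu_q^0x_{q+1}=1+\eta x_1^{2d}+\sum_{j<q}\big(1+y_j+y_j^{2d}\big)\in\Sigma.$$
This gives bounded approximate solutions with residual $\eta^{(2d)^{q-1}}$, at distance at least $\eta$ from the solution set. By (12), $\operatorname{sd}(S_r)\ge(q-1)\log_2(2d)$.

## 4. Singularity degree under solution attainment

At the optimal level, the multipliers and the Gram matrix can be reduced one after the other, so their contributions add.

**KKT qualification condition.** Let $\bar x$ solve (P), and put $r^*:=f(\bar x)$. The condition (KKT-QC) of [5] says that $(S_{r^*})$ is solvable. Its solutions are then the optimal solutions of (SDP) [5, Theorem 3.2]. A certificate $F_\mu-r^*$ is nonnegative, and its value at $\bar x$ is $p_\mu(\bar x)\le0$. So its multiplier satisfies
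$$\Lambda(\mu)\succeq0,\qquad p_\mu(\bar x)=0,\qquad\nabla f(\bar x)+\nabla p_\mu(\bar x)=0.\tag{15}$$
Conversely, (15) and SOS-convexity give $F_\mu-r^*\in\Sigma$.

Let $\delta_1$ be the singularity degree of (15), and let $\delta_0$ be that of $\Lambda(\mu)\succeq0$ alone. Neither system involves a Gram matrix.

**Theorem 4.1. (Additive bound for the optimal set)** *Suppose that (P) has a solution $\bar x$ and satisfies (KKT-QC). Then*
$$\operatorname{sd}(S_{r^*})\le\kappa_d+1+\min\{m,\ \delta_0+\delta_1\}.$$

**Proof.** Translate $\bar x$ to the origin.

[**Removing the constant monomial**] First, $\delta_0$ steps of the form $(Y,0)$ lead to a face $\Phi_0$ whose relative interior meets the range of $\Lambda$. The functional $\mu\mapsto-p_\mu(0)$ is nonnegative on $\Lambda^{-1}(\Phi_0)$. By the conic Farkas lemma [13, Corollary 16.3.2], it equals $\langle Y,\Lambda(\mu)\rangle$ for some $Y$ that is nonnegative on $\Phi_0$.

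With $L(p):=p(0)$, the pair $(Y,M_L)$ vanishes on $\mathcal A_{r^*}$. This step makes the Gram subspace equal to $U:=\{p\in\mathbb{R}[x]_d\mid p(0)=0\}$.

[**Reducing the multipliers**] Let $Y_1,\dots,Y_{\delta_1}$ be a shortest reduction sequence for (15). The equations in (15) say that the terms of degree at most one in $F_\mu-r^*$ vanish. Hence
$$\langle Y_i,\Lambda(\mu)\rangle=-L_i(F_\mu-r^*)\quad\text{for all }\mu,$$
where $L_i(p)$ depends only on the terms of $p$ of degree at most one. Each $M_{L_i}$ vanishes on $\Gamma(U)$. The current LMI face is always contained in the corresponding face of the sequence for (15). So the pairs $(Y_i,M_{L_i})$ are reduction steps for $(S_{r^*})$.

These steps lead to $\Phi\times\Gamma(U)$, where $\Phi$ is the smallest face containing $\Lambda(\mu)$ for all solutions of (15). Any of the $\delta_0+\delta_1$ multiplier steps that leaves the LMI face unchanged may be omitted. At most $m$ of them remain.

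[**Reducing the Gram block**] Choose a solution $\mu^\circ$ of (15) with $\Lambda(\mu^\circ)\in\operatorname{ri}\Phi$. Then $\sigma:=F_{\mu^\circ}-r^*=\widehat F_{\mu^\circ}$ satisfies $\sigma\approx g$, where $g$ is its normal form. By Lemma 3.1(iii), at most $\kappa_d$ further steps lead to $\Phi\times\Gamma(U(\sigma))$. This face has a solution in its relative interior. $\square$

**Corollary 4.2. (Polytopic uncertainty)** *Under the hypotheses of Theorem 4.1, suppose that all $W_j^l$ vanish. Then $\operatorname{sd}(S_{r^*})\le\kappa_d+3$, whatever the numbers of variables, constraints and uncertain parameters.*

**Proof.** The matrix $\Lambda(\mu)$ is diagonal. Strict complementarity for linear systems gives $\delta_0\le1$ and $\delta_1\le1$. $\square$

Taking the sets $T_j$ to be singletons covers SOS-convex programs without uncertainty.

**Corollary 4.3. (Hölder error bounds)** *Suppose that one of the following holds:*

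(a) *$r<\sup(\mathrm{SDP})$ and $\delta:=\kappa_d+(d+1)m$;*

(b) *(P) has a solution and satisfies (KKT-QC), $r=\min(\mathrm P)$ and $\delta:=\kappa_d+m+1$.*

*For every bounded set of pairs $(\mu,G)$ there is a constant $C$, depending on that set, on $r$ and on the data, with the following property. If $0\le\epsilon\le1$ and a pair in the set satisfies*
$$\Lambda(\mu)\succeq-\epsilon I,\qquad G\succeq-\epsilon I,\qquad\|F_\mu-r-z^\top Gz\|\le\epsilon$$
*in the coefficient norm, then it lies within distance $C\epsilon^{2^{-\delta}}$ of an exact solution of $(S_r)$.*

**Proof.** Combine Theorems 3.2 and 4.1 with (12) and the injectivity of $\Lambda$. $\square$

In case (b), this applies in particular to bounded families of feasible points of (SDP) whose value is within $\epsilon$ of the optimum.

## 5. Conclusion and further work

Every nonnegative SOS-convex polynomial generates, in suitable affine coordinates, the same face of the sum-of-squares cone as a separable one. Facial reduction for the separable model involves at most $d$ variables at a time. For this reason, the singularity degrees in Theorems 3.2 and 4.1 are bounded independently of the number of decision variables.

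Two questions remain open. The first is the growth of $\kappa_d$, for which we have only $d\le\kappa_d\le\binom{2d}{d}$ in general. The second is whether the constant in Corollary 2.3 can be chosen to depend only on $n$ and $d$. Our separation argument gives no such estimate. A uniform constant would be useful when the relaxation is tight but not attained, since the multipliers of the $\epsilon$-certificates are then unbounded as $\epsilon\to0$.

## References

[1] A. A. Ahmadi, P. A. Parrilo: A complete characterization of the gap between convexity and sos-convexity, SIAM J. Optim. 23(2) (2013) 811–833.

[2] E. G. Belousov, D. Klatte: A Frank-Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22(1) (2002) 37–48.

[3] J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

[4] C. Cartis, W. Zhu: When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations, arXiv:2611.12697 (2026).

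[5] T. D. Chuong, V. Jeyakumar: Tight SDP relaxations for a class of robust SOS-convex polynomial programs without the Slater condition, J. Convex Anal. 25(4) (2018) 1159–1182.

[6] D. Drusvyatskiy, H. Wolkowicz: The many faces of degeneracy in conic optimization, Found. Trends Optim. 3(2) (2017) 77–170.

[7] J. W. Helton, J. Nie: Semidefinite representation of convex sets, Math. Program. 122(1) (2010) 21–64.

[8] V. Jeyakumar, G. Li, J. Vicente-Pérez: Robust SOS-convex polynomial programs: Exact SDP relaxations, Optim. Lett. 9(1) (2015) 1–18.

[9] M. Kojima, S. Kim, H. Waki: Sparsity in sums of squares of polynomials, Math. Program. 103 (2005) 45–62.

[10] J. B. Lasserre: Convexity in semialgebraic geometry and polynomial optimization, SIAM J. Optim. 19(4) (2009) 1995–2014.

[11] J. H. Lee, X. Li, T.-S. Pham: An extension of the Frank–Wolfe theorem, arXiv:2612.08692 (2026).

[12] B. Reznick: Forms derived from the arithmetic-geometric inequality, Math. Ann. 283 (1989) 431–464.

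[13] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[14] H. Schulz: Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. 40 (1991) 1267–1275.

[15] L. Slot, D. Steurer, M. Wiedmer: Hesse's redemption: Efficient convex polynomial programming, arXiv:2511.03440 (2025).

[16] J. F. Sturm: Error bounds for linear matrix inequalities, SIAM J. Optim. 10(4) (2000) 1228–1248.

[17] H. Waki, M. Muramatsu: A facial reduction algorithm for finding sparse SOS representations, Oper. Res. Lett. 38 (2010) 361–365.
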